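\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\HOL}{\mathcal{HOL}}
\newcommand{\Prog}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\MP}{\mathcal{M}_{\mathsf{P}}}
\newcommand{\ext}{\widehat{\Psi}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\und}{\mathit{undef}}
\newcommand{\ma}{\mathsf{ma}}
\newcommand{\am}{\mathsf{am}}
\newcommand{\nt}{{\sim}}
\DeclareMathOperator{\lfp}{lfp}
\DeclareMathOperator{\gfp}{gfp}

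\title{A Short Proof of the Well-Founded Model Theorem\\ for Higher-Order Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charalambidis, Rondogiannis and Symeonidou interpreted higher-order logic programs with negation over three-valued Fitting-monotonic functions. They showed that iterated stable revision converges to a minimal Herbrand model, which for propositional programs is the well-founded model. Their proof rests on a two-lattice extension of consistent approximation fixpoint theory. We prove the same result, for the same language and the same iteration, without that theory. We regard an interpretation as a pair of disjoint sets of atoms, and we extend the immediate consequence operator to arbitrary pairs of sets in the least monotonic way. One short lemma shows that stable revision for this extension preserves disjointness. Convergence and minimality then follow from the two textbook fixpoint theorems for monotonic operators, which are the only results used without proof.
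\end{abstract}

\section{Introduction}

How much more mathematics is needed to give a meaning to a logic program once its predicates may take other predicates as arguments? For programs without negation, little more is needed. Wadge~\cite{Wad91} obtained minimum models by the usual methods of denotational semantics, and Bezem~\cite{Bez99} reached an extensional semantics through ground instantiation. Negation turned out to be harder. It was first handled with infinitely many truth values~\cite{CER14}, and the three-valued version of Bezem's method was found not to be extensional in general~\cite{RS17}.

Charalambidis, Rondogiannis and Symeonidou~\cite{CRS18} then gave an extensional three-valued semantics for their language $\HOL$. Their main result, Theorems 1--3 of that paper, has three parts: a certain transfinite iteration is well defined and converges; its limit is a minimal Herbrand model; and for propositional programs the limit is the well-founded model~\cite{VRS91}.

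The operator being iterated, called \emph{stable revision}, is only partially defined. To control it, the proof in~\cite{CRS18} extends consistent approximation fixpoint theory~\cite{DMT04} to two interlocking lattices. It singles out the \emph{reliable} and the \emph{prudent} pairs, shows that these properties survive successor and limit steps, and establishes monotonicity on the prudent pairs. This takes six propositions and two theorems, and the proofs of the last three statements are delegated to~\cite{DMT00,DMT04}. The later treatments known to us reuse or generalize this machinery (see Section~\ref{sec:related}).

In this paper we show that the machinery can be avoided. Our contributions are the following:
\begin{itemize}
\item We define an operator $\St$ that is total and monotonic on the set of \emph{all} three-valued Herbrand interpretations of an $\HOL$ program. The one step that needs an idea is Lemma~\ref{lem:key}, and its proof is a paragraph long.
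\item We show that the iterates of $\St$ are, term by term, those of~\cite{CRS18}, and we deduce all three parts of the result. Prudence and the interlattice conditions play no role. Reliability is only checked afterwards, because the original definition asks for it.
\end{itemize}

Section~\ref{sec:overview} explains the idea. Sections~\ref{sec:syntax} and~\ref{sec:semantics} recall the language, Section~\ref{sec:sets} rewrites interpretations as pairs of sets, and Section~\ref{sec:wf} contains the main results. Section~\ref{sec:related} discusses earlier work. The proofs are in Appendices~\ref{app:A}--\ref{app:C}. The first two check routine facts and translate notation, and the third is the argument proper. Appendices~\ref{app:D} and~\ref{app:E} contain complements and an example, on which nothing else depends.

\section{An Intuitive Overview of the Proof}\label{sec:overview}

Call a predicate constant together with a full tuple of semantic arguments an \emph{atom}. A three-valued interpretation is then a pair $(T,F)$, consisting of its true atoms and its false atoms.

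\begin{example}\label{ex:main}
In the following program $\mathsf w$ and $\mathsf q$ have type $o\to o$, and $\mathsf r$ has type $o$:
\[
\mathsf w\leftarrow\lambda\R.\nt\R,\qquad
\mathsf q\leftarrow\lambda\R.\nt(\mathsf w\ \R),\qquad
\mathsf r\leftarrow(\mathsf q\ \mathsf r).
\]
There are seven atoms: $\mathsf r$, and $\mathsf w(v)$ and $\mathsf q(v)$ for each of the three truth values $v$. Fitting-monotonicity demands, for instance, that if $\mathsf w(\und)$ is true then so are $\mathsf w(\true)$ and $\mathsf w(\false)$. In general it says that $T$ and $F$ are closed under making arguments more defined.
\end{example}

Let $\Psi$ be the immediate consequence operator. Stable revision computes new true atoms as a least fixpoint with $F$ held fixed, and new false atoms as a greatest fixpoint with $T$ held fixed. Since $\Psi$ accepts only disjoint pairs, the first fixpoint must be sought among the sets that avoid $F$, and the second among those that avoid $T$. These domains change at every step, and keeping track of them is the main burden of the original proof.

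We let both fixpoints range over all sets of atoms. To evaluate $\Psi$ on a pair that is not an interpretation, we collect everything that $\Psi$ concludes from the interpretations contained in that pair. The two fixpoints then always exist and depend monotonically on $(T,F)$. It remains to see that they are disjoint. If they were not, we would find an interpretation from which some atom is derived and another from which it is refuted, and these two would not contradict each other. Their union would be an interpretation from which the atom is both derived and refuted.

The choice of extension matters. For the program $\mathsf p\leftarrow\mathsf{true}$ we could also extend $\Psi$ monotonically by sending $(\{\mathsf p\},\{\mathsf p\})$ to itself. The second revision step would then make $\mathsf p$ both true and false.

\section{The Syntax of the Language $\HOL$}\label{sec:syntax}

The definitions of this section and the next are those of~\cite{CRS18}. The base types are $o$ (truth values) and $\iota$ (individuals). \emph{Predicate types} $\pi$ and \emph{argument types} $\rho$ are given by
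\[
\pi::=o\mid\rho\to\pi,\qquad \rho::=\iota\mid\pi .
\]
There are variables and constants of every argument type, and function symbols of types $\iota^n\to\iota$.

\begin{definition}
Variables and constants are \emph{expressions} of their own types, and $\mathsf{true}$ and $\mathsf{false}$ are expressions of type $o$. The remaining expressions are:
\begin{enumerate}
\item $(\mathsf f\,\E_1\cdots\E_n):\iota$ and $(\E_1\approx\E_2):o$, where $\mathsf f$ is an $n$-ary function symbol and all $\E_i:\iota$;
\item $(\E_1\,\E_2):\pi$, where $\E_1:\rho\to\pi$ and $\E_2:\rho$;
\item $(\lambda\R.\E):\rho\to\pi$, where $\R:\rho$ is a variable and $\E:\pi$;
\item $(\E_1\wedge_\pi\E_2):\pi$ and $(\E_1\vee_\pi\E_2):\pi$, where $\E_1,\E_2:\pi$;
\item $(\nt\E):o$ and $(\exists_\rho\R\,\E):o$, where $\E:o$ and $\R:\rho$ is a variable.
\end{enumerate}
A \emph{program} consists of finitely many \emph{clauses} $\mathsf p\leftarrow\E$, each made of a predicate constant $\mathsf p$ and a closed expression $\E$ of the same type.
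\end{definition}

\section{The Semantics of the Language $\HOL$}\label{sec:semantics}

Fix a program $\Prog$. Its Herbrand universe $D$ is the set of variable-free expressions of type $\iota$ over the symbols of $\Prog$, with one individual constant added if $\Prog$ has none.

\begin{definition}
The set $\sem o=\{\false,\und,\true\}$ carries the \emph{truth order} $\false<\und<\true$ and the \emph{information order} $\preceq$, whose only strict inequalities are $\und\prec\false$ and $\und\prec\true$. On $\sem\iota=D$ both orders are equality. The set $\sem{\rho\to\pi}$ consists of the $\preceq$-monotonic (or \emph{Fitting-monotonic}) functions from $\sem\rho$ to $\sem\pi$, with both orders taken pointwise.
\end{definition}

For $\pi=\rho_1\to\cdots\to\rho_n\to o$, let $X_\pi=\sem{\rho_1}\times\cdots\times\sem{\rho_n}$, ordered componentwise by $\preceq$. In particular $X_o$ is a singleton. A function on this product is monotonic exactly when it is monotonic in each argument. We may therefore identify $\sem\pi$ with the set of $\preceq$-monotonic functions $X_\pi\to\sem o$.

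A \emph{Herbrand interpretation} $M$, or simply an \emph{interpretation}, gives each predicate constant $\mathsf p:\pi$ of $\Prog$ a value $M(\mathsf p)\in\sem\pi$. A \emph{state} $s$ gives each variable $\R:\rho$ a value $s(\R)\in\sem\rho$. Interpretations and states are ordered pointwise, and $\HH$ denotes the set of interpretations. The symbols $\bigvee$, $\vee$ and $\wedge$ refer to the truth order.

\begin{definition}
The value $\sem\E_s(M)$ of an expression over the symbols of $\Prog$ is defined as follows. Variables are evaluated by $s$ and predicate constants by $M$. Individual constants, function symbols, $\mathsf{true}$ and $\mathsf{false}$ stand for themselves, and $\approx$ is two-valued equality on $D$. The connectives $\vee_\pi$ and $\wedge_\pi$ denote $\vee$ and $\wedge$, while $\nt$ exchanges $\true$ and $\false$ and fixes $\und$. Finally, with $d$ ranging over $\sem\rho$ for $\R:\rho$,
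\begin{gather*}
\sem{\E_1\,\E_2}_s(M)=\sem{\E_1}_s(M)\bigl(\sem{\E_2}_s(M)\bigr),\\
\sem{\lambda\R.\E}_s(M)=\lambda d.\,\sem\E_{s[\R/d]}(M),\qquad
\sem{\exists_\rho\R\,\E}_s(M)=\textstyle\bigvee_d\sem\E_{s[\R/d]}(M).
\end{gather*}
For closed expressions we drop $s$. The \emph{immediate consequence operator} is given by
\[
\Psi(M)(\mathsf p)=\textstyle\bigvee\{\sem\E(M)\mid(\mathsf p\leftarrow\E)\in\Prog\}.
\]
An interpretation $M$ is a \emph{Herbrand model} of $\Prog$ if $\sem\E(M)\le M(\mathsf p)$ for every clause $\mathsf p\leftarrow\E$, that is, if $\Psi(M)\le M$.
\end{definition}

The next lemma, proved in Appendix~\ref{app:A}, is all that we need to know about higher-order expressions.

\begin{lemma}\label{lem:mono}
The values above are well defined, and $\Psi$ is a $\preceq$-monotonic operator on $\HH$.
\end{lemma}

\section{A Set-Theoretic View of Fitting-Monotonic Functions}\label{sec:sets}

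An \emph{up-set} of a poset is an upward closed subset, and a \emph{down-set} is the complement of an up-set. The definition of $\preceq$ on $\sem o$ gives at once:
\begin{equation}\label{eq:up}
\text{a function $f$ into $\sem o$ is $\preceq$-monotonic iff $f^{-1}(\true)$ and $f^{-1}(\false)$ are up-sets.}
\end{equation}

An \emph{atom} is a pair $(\mathsf p,x)$, written $\mathsf p(x)$, where $\mathsf p:\pi$ is a predicate constant of $\Prog$ and $x\in X_\pi$. Let $B$ be the set of atoms, with $\mathsf p(x)\preceq\mathsf q(y)$ iff $\mathsf p=\mathsf q$ and $x\preceq y$. An interpretation is a monotonic function $B\to\sem o$. Recording its true atoms and its false atoms, we obtain from~\eqref{eq:up}
\[
\HH=\{(T,F)\mid T\text{ and }F\text{ are disjoint up-sets of }B\},
\]
and the two orders become
\begin{align*}
(T,F)\preceq(T',F')&\iff T\subseteq T'\text{ and }F\subseteq F',\\
(T,F)\le(T',F')&\iff T\subseteq T'\text{ and }F\supseteq F'.
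\end{align*}
We use $\preceq$ for arbitrary pairs of subsets of $B$, and $\sqcup$ for componentwise union. The components of a pair $N$ are $N^+$ and $N^-$, and those of $\Psi(N)$ are $\Psi^+(N)$ and $\Psi^-(N)$. The union of a $\preceq$-chain of disjoint pairs of up-sets is again such a pair. Hence $(\HH,\preceq)$ is chain-complete, with least element $(\emptyset,\emptyset)$.

The rest of this section serves only to match our notation with that of~\cite{CRS18}. That paper defines, for every $\pi$, two sets $\sem\pi^\ma$ and $\sem\pi^\am$ and an order $\le$ on their union. Write
\[
\sem\pi^\otimes=\{(x,y)\in\sem\pi^\ma\times\sem\pi^\am\mid x\le y\},
\]
with $(x,y)\preceq(x',y')$ iff $x\le x'$ and $y'\le y$, and put $\sem\iota^\otimes=\sem\iota$. The recursion is as follows.
\begin{itemize}
\item Both $\sem o^\ma$ and $\sem o^\am$ are the chain $\false<\true$.
\item $\sem{\rho\to\pi}^\ma$ consists of the order-preserving maps $(\sem\rho^\otimes,\preceq)\to(\sem\pi^\ma,\le)$, and $\sem{\rho\to\pi}^\am$ of the order-reversing maps $(\sem\rho^\otimes,\preceq)\to(\sem\pi^\am,\le)$. The order $\le$ is pointwise.
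\end{itemize}
It also defines maps $\tau_\rho:\sem\rho\to\sem\rho^\otimes$. Here $\tau_\iota$ is the identity, and $\tau_o$ sends $\false$, $\und$, $\true$ to $(\false,\false)$, $(\false,\true)$, $(\true,\true)$. Further, $\tau_{\rho\to\pi}(f)$ is the pair $(f_1,f_2)$ with $(f_1(e),f_2(e))=\tau_\pi(f(\tau_\rho^{-1}(e)))$. In Appendix~\ref{app:B} we verify:

\begin{proposition}\label{prop:dict}
For every predicate type $\pi$, we can identify $\sem\pi^\ma$ with the up-sets of $X_\pi$ and $\sem\pi^\am$ with its down-sets, in such a way that $\le$ is inclusion and
\[
\tau_\pi(f)=\bigl(f^{-1}(\true),\ X_\pi\setminus f^{-1}(\false)\bigr).
\]
In particular, $\tau_\pi$ is an isomorphism for $\preceq$.
\end{proposition}

Applying this to each predicate constant, we see that the pairs $(I,J)\in\HH^\ma_\Prog\otimes\HH^\am_\Prog$ of~\cite{CRS18} are exactly the pairs $\tau(T,F)=(T,B\setminus F)$ with $(T,F)\in\HH$.

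\section{The Well-Founded Model of an $\HOL$ Program}\label{sec:wf}

In~\cite{CRS18} one puts $T_\Prog=\tau\circ\Psi\circ\tau^{-1}$. The stable revision of a pair with $(I,J)\preceq T_\Prog(I,J)$ is then
\[
\bigl(\lfp\,[T_\Prog(\cdot,J)]_1,\ \lfp\,[T_\Prog(I,\cdot)]_2\bigr),
\]
where the first fixpoint is taken among the up-sets contained in $J$, and the second among the down-sets containing $I$. Complementation reverses inclusion, so in our notation the definition reads as follows.

\begin{definition}\label{def:C}
An interpretation $M=(T,F)$ is \emph{reliable} if $M\preceq\Psi(M)$. Its \emph{stable revision} $\CC(M)$ is the pair formed by
\begin{itemize}
\item[(C1)] the least $Y$ such that $(Y,F)\in\HH$ and $\Psi^+(Y,F)=Y$, and
\item[(C2)] the greatest $Z$ such that $(T,Z)\in\HH$ and $\Psi^-(T,Z)=Z$.
\end{itemize}
We say that $\CC$ is \emph{defined at} $M$ if $M$ is reliable and both sets exist.
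\end{definition}

We replace $\CC$ by an operator without side conditions.

\begin{definition}\label{def:S}
For arbitrary sets $Y,Z\subseteq B$, let
\[
\ext(Y,Z)=\bigsqcup\{\Psi(N)\mid N\in\HH,\ N\preceq(Y,Z)\}.
\]
For $(T,F)\in\HH$, let
\[
\St(T,F)=\bigl(\lfp\ext^+(\cdot,F),\ \gfp\ext^-(T,\cdot)\bigr),
\]
where the least and the greatest fixpoint are taken in the lattice of all subsets of $B$.
\end{definition}

By its definition $\ext$ is $\preceq$-monotonic, so both fixpoints exist. The components of $\ext(Y,Z)$ are unions of up-sets, and hence up-sets. Moreover, \emph{$\ext$ agrees with $\Psi$ on $\HH$}, because $\Psi$ is monotonic. The following lemma is the heart of the proof. It is established, together with the three theorems, in Appendix~\ref{app:C}.

\begin{lemma}\label{lem:key}
The operator $\St$ maps $\HH$ into $\HH$ and is $\preceq$-monotonic.
\end{lemma}

\begin{theorem}\label{thm:conv}
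For every program $\Prog$, the sequence
\[
M_0=(\emptyset,\emptyset),\qquad M_{\alpha+1}=\CC(M_\alpha),\qquad
M_\lambda=\bigsqcup_{\alpha<\lambda}M_\alpha\quad\text{for limit ordinals }\lambda
\]
is a well-defined $\preceq$-increasing sequence in $\HH$, and there is a least ordinal $\delta$ with $\CC(M_\delta)=M_\delta$. Moreover, $M_{\alpha+1}=\St(M_\alpha)$ for every $\alpha$, and $M_\delta$ is the $\preceq$-least $N\in\HH$ with $\St(N)\preceq N$.
\end{theorem}

By Proposition~\ref{prop:dict}, $\tau(M_\alpha)$ is the pair $(I_\alpha,J_\alpha)$ of~\cite[Theorem 1]{CRS18}. Thus $\MP=M_\delta$ is the interpretation constructed there.

\begin{theorem}\label{thm:min}
For every program $\Prog$, each fixpoint of $\St$ in $\HH$ is a $\le$-minimal Herbrand model of $\Prog$. In particular, $\MP$ is one.
\end{theorem}

A program is \emph{propositional} if its predicate constants have type $o$ and its bodies are built from them, $\mathsf{true}$ and $\mathsf{false}$ by means of $\wedge$, $\vee$ and $\nt$. It is \emph{normal} if, in addition, each body is a possibly empty conjunction of atoms and negated atoms. As in~\cite{CRS18}, the well-founded model of a propositional program is understood in the sense of~\cite[Section 6]{DMT04}. For normal programs we also compare $\MP$ directly with the original definition. Both definitions are recalled in the proof.

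\begin{theorem}\label{thm:prop}
If $\Prog$ is propositional, then $\MP$ is its well-founded model. If $\Prog$ is moreover normal, then $\MP$ is the model defined through unfounded sets in~\cite{VRS91}.
\end{theorem}

\section{Related and Future Work}\label{sec:related}

The language, the model $\MP$, and its convergence, minimality and propositional properties are due to~\cite{CRS18}. Proposition~\ref{prop:dict} is the bijection of that paper in uncurried form. Our contribution is the proof, and specifically the use of $\ext$ together with Lemma~\ref{lem:key}.

Several ingredients are classical. Stable revision on all pairs, consistent or not, goes back to the alternating fixpoint of Van Gelder~\cite{VG93}, to Fitting's work on bilattices (see~\cite{Fit02}), and to Denecker, Marek and Truszczy\'nski~\cite{DMT00}. Our proof of Theorem~\ref{thm:min} is the standard minimality argument of that setting. There, however, an operator on all pairs is given in advance, and consistency comes from its symmetry. The semantics of $\HOL$ supplies no such operator, since a predicate cannot be applied to an inconsistent argument. The formula for $\ext$ is the usual least monotonic extension of a map on a subposet. Disjoint pairs of up-sets are familiar from the semantics of constructible falsity~\cite{Tho69}. Lemma~\ref{lem:key} plays the part of the consistency lemma for the well-founded iteration in~\cite{VRS91}.

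The relation between the consistent and the unrestricted theory is discussed in~\cite{DMT04} and by Liu and You~\cite{LY21}, who observe that passing to an operator on all pairs can destroy consistent stable fixpoints. Killen and You~\cite{KY23} also point out that stable revision is simpler on the full bilattice. Proposition~\ref{prop:stable} in Appendix~\ref{app:D} shows that our particular extension neither loses nor gains consistent stable fixpoints.

Among later works on the higher-order case, Pollaci et al.~\cite{PKDB24} reconstruct the domains of~\cite{CRS18} inside a Cartesian closed category and revise the treatment of existential quantifiers. They build on the existing fixpoint theory. Bogaerts et al.~\cite{BCC24} define a different semantics, in which predicates take two-valued arguments, and obtain its fixpoints from~\cite{DMT04}. Vanbesien et al.~\cite{VBD25} generalize the consistent theory to finer approximation spaces, keeping interlattice conditions among their axioms.

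Our proofs of Lemma~\ref{lem:key} and of Theorems~\ref{thm:conv} and~\ref{thm:min} use only that $B$ is a poset, that $\Psi$ is $\preceq$-monotonic on $\HH$, and that models are the solutions of $\Psi(M)\le M$. They therefore apply to the semantics of~\cite{BCC24} as well, with $B$ ordered by equality. It would be interesting to know whether the method extends to the spaces of~\cite{VBD25}, whose lower bounds need not form a complete lattice.

\appendix

\section{Mathematical Preliminaries and Proofs of Section~\ref{sec:semantics}}\label{app:A}

A poset is \emph{chain-complete} if it has a least element $\bot$ and each of its chains has a least upper bound. We use two standard results.

\begin{fact}[Knaster--Tarski~\cite{Tar55}]\label{fact:KT}
A monotonic operator $g$ on a complete lattice has a least fixpoint, which is below every $x$ with $g(x)\le x$, and a greatest fixpoint, which is above every $x$ with $x\le g(x)$. Consequently both fixpoints depend monotonically on $g$, in the pointwise order.
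\end{fact}

\begin{fact}[see~\cite{Mar76,DP02}]\label{fact:it}
Let $g$ be a monotonic operator on a chain-complete poset. The transfinite iterates of $g$ from $\bot$, with least upper bounds taken at limit ordinals, are well defined, increasing and eventually constant. Their final value is a fixpoint of $g$, and it is the least $x$ with $g(x)\le x$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
The join of a family in $\sem o$ is $\true$ iff some member is $\true$, and it is $\false$ iff all members are $\false$. Both conditions persist when the members increase in $\preceq$. So joins are $\preceq$-monotonic, and likewise meets and negation. It follows that pointwise joins and meets of monotonic functions $X_\pi\to\sem o$ are monotonic. They are therefore the joins and meets of $\sem\pi$, and they depend $\preceq$-monotonically on their arguments.

We show by induction on $\E:\rho$ that $\sem\E_s(M)$ lies in $\sem\rho$ and is $\preceq$-monotonic in $(s,M)$. Variables and constants are immediate. Expressions of type $\iota$ and equalities depend only on the individual variables, on which comparable states agree. The connectives and the quantifier are covered by the first paragraph. For an application, $f\preceq f'$ and $d\preceq d'$ give $f(d)\preceq f(d')\preceq f'(d')$. For an abstraction, the induction hypothesis says that $\sem\E_{s[\R/d]}(M)$ is monotonic in $d$, which gives membership in the function domain, and in $(s,M)$ for each $d$, which gives monotonicity. Finally, $\Psi(M)(\mathsf p)$ is a join of such values.
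\end{proof}

\section{Proofs of Section~\ref{sec:sets}}\label{app:B}

\begin{proof}[Proof of Proposition~\ref{prop:dict}]
At every type, the last assertion follows from the others by~\eqref{eq:up}. We prove the others by induction on the type. For $o$, identify $\false$ with $\emptyset$ and $\true$ with the singleton $X_o$.

Consider $\rho\to\pi$. The map $\tau_\rho$ is a $\preceq$-isomorphism, either by induction or because $\rho=\iota$. So an element $g$ of $\sem{\rho\to\pi}^\ma$ amounts to an increasing family of up-sets $g(\tau_\rho(d))\subseteq X_\pi$, indexed by $d\in\sem\rho$. Similarly, an element of $\sem{\rho\to\pi}^\am$ amounts to a decreasing family of down-sets. In both cases identify $g$ with
\[
\{(d,x)\mid x\in g(\tau_\rho(d))\}\ \subseteq\ \sem\rho\times X_\pi=X_{\rho\to\pi}.
\]
A subset of this product is an up-set exactly when its sections are up-sets that increase with $d$, and dually for down-sets. The claims about $\le$ and $\tau_{\rho\to\pi}$ hold section by section, by their definitions and the induction hypothesis for $\pi$.
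\end{proof}

\section{Proofs of Section~\ref{sec:wf}}\label{app:C}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Monotonicity follows from that of $\ext$ by Fact~\ref{fact:KT}. Let $(T,F)\in\HH$ and $(T',F')=\St(T,F)$. The sets $T'=\ext^+(T',F)$ and $F'=\ext^-(T,F')$ are up-sets. To show that they are disjoint it suffices, by Fact~\ref{fact:KT}, to prove
\[
\ext^+(B\setminus F',F)\subseteq B\setminus F'.
\]
Suppose that an atom $a$ lies in the left-hand side and also in $F'=\ext^-(T,F')$. Then there are $N,K\in\HH$ with
\[
N\preceq(B\setminus F',F),\quad a\in\Psi^+(N),\qquad\quad K\preceq(T,F'),\quad a\in\Psi^-(K).
\]
Now $N^+\cap K^-\subseteq(B\setminus F')\cap F'=\emptyset$ and $K^+\cap N^-\subseteq T\cap F=\emptyset$. Hence $N\sqcup K\in\HH$. Since $\Psi$ is monotonic, $a$ is both true and false in the interpretation $\Psi(N\sqcup K)$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
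Define the $M_\alpha$ with $\St$ in place of $\CC$. By Lemma~\ref{lem:key} and Fact~\ref{fact:it}, they form an increasing sequence in $\HH$ that becomes constant at the least $N$ with $\St(N)\preceq N$. It remains to show that $\CC$ is defined at every $M_\alpha$ and has the value $M_{\alpha+1}$ there.

Write $M_\alpha=(T,F)$ and $M_{\alpha+1}=(T',F')$. Since $T\subseteq T'$, $F\subseteq F'$ and $T'\cap F'=\emptyset$, the pairs $(T',F)$ and $(T,F')$ belong to $\HH$. As $\ext=\Psi$ on $\HH$, the solutions of (C1) are the fixpoints $Y$ of $\ext^+(\cdot,F)$ with $(Y,F)\in\HH$. The set $T'$ is one of these and is the least of all fixpoints, so it is the least solution. In the same way, $F'$ is the greatest solution of (C2).

As for reliability, we have
\[
M_{\alpha+1}=\bigl(\Psi^+(T',F),\Psi^-(T,F')\bigr)\preceq\Psi(T',F')=\Psi(M_{\alpha+1}).
\]
Hence $M_{\beta+1}\preceq\Psi(M_{\beta+1})\preceq\Psi(M_\alpha)$ whenever $\beta<\alpha$, and so $M_\alpha=\bigsqcup_{\beta<\alpha}M_{\beta+1}\preceq\Psi(M_\alpha)$ for every $\alpha$.
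\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
Let $(T,F)\in\HH$ be a fixpoint of $\St$. Then $\Psi(T,F)=\ext(T,F)=(T,F)$, so it is a model. Let $(Y,Z)\in\HH$ be a model with $(Y,Z)\le(T,F)$, that is, $Y\subseteq T$ and $F\subseteq Z$. Using $\Psi(Y,Z)\le(Y,Z)$ and the monotonicity of $\ext$, we get
\[
\ext^+(Y,F)\subseteq\Psi^+(Y,Z)\subseteq Y,\qquad
Z\subseteq\Psi^-(Y,Z)\subseteq\ext^-(T,Z).
\]
Fact~\ref{fact:KT} gives $T\subseteq Y$ and $Z\subseteq F$. Thus $(Y,Z)=(T,F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
In~\cite{DMT04}, the well-founded model is by definition the limit of stable revision, started at $(\emptyset,B)$, on pairs $I\subseteq J$ of sets of atoms. The underlying operator evaluates bodies in Kleene's strong three-valued logic. For a propositional program $B$ is ordered by equality, so every set of atoms is both an up-set and a down-set, and $\Psi$ evaluates bodies in that same logic. With $(I,J)=(T,B\setminus F)$, this sequence is therefore the one in Theorem~\ref{thm:conv}. This proves the first assertion.

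Now let $\Prog$ be normal. A set $U\subseteq B$ is \emph{unfounded} with respect to $M=(T,F)$ if the body of every clause with head in $U$ has a conjunct that is an atom of $U\cup F$ or the negation of an atom of $T$. The union $U(M)$ of all unfounded sets is unfounded. The model of~\cite{VRS91} is the $\preceq$-least $M\in\HH$ that is a fixpoint of $W(M)=(\Psi^+(M),U(M))$.

Write $\MP=(T,F)$ and $U=U(\MP)$. Since $\Psi(\MP)=\MP$, the set $F$ is unfounded, so $F\subseteq U$. If the body of a clause is true in $(T\setminus U,F)$, then its head is in $T$. The head is not in $U$, because no conjunct has the form that unfoundedness requires. Thus $\ext^+(T\setminus U,F)\subseteq T\setminus U$, and Fact~\ref{fact:KT} gives $T\cap U=\emptyset$. The unfoundedness of $U$ now says that $U\subseteq\Psi^-(T,U)=\ext^-(T,U)$, whence $U\subseteq F$. So $W(\MP)=\MP$.

Conversely, let $N=(Y,Z)\in\HH$ be a fixpoint of $W$, and let $\St(N)=(Y',Z')$. From $\ext^+(Y,Z)=Y$ we get $Y'\subseteq Y$. Each $a\in Z'=\ext^-(Y,Z')$ is false in $\Psi(K)$ for some interpretation $K\preceq(Y,Z')$. Every clause for $a$ therefore has a conjunct that is an atom of $Z'$ or the negation of an atom of $Y$. So $Z'$ is unfounded with respect to $N$, and $Z'\subseteq Z$. We have shown $\St(N)\preceq N$, and Theorem~\ref{thm:conv} gives $\MP\preceq N$.
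\end{proof}

\section{Two Complements}\label{app:D}

\paragraph{Stable fixpoints.}
The operators $\CC$ and $\St$ can differ outside the sequence $(M_\alpha)$. For the program $\mathsf p\leftarrow\mathsf p$, they send $(\{\mathsf p\},\emptyset)$ to $(\emptyset,\emptyset)$ and to $(\emptyset,\{\mathsf p\})$, respectively. Their fixpoints, however, agree.

\begin{proposition}\label{prop:stable}
The operator $\CC$ is defined at every reliable $M\in\HH$, and $\CC(M)\in\HH$. The operators $\CC$ and $\St$ have the same fixpoints in $\HH$. Hence every fixpoint of $\CC$ is a $\le$-minimal Herbrand model, and $\MP$ is the $\preceq$-least of them.
\end{proposition}

\begin{proof}
Let $M=(T,F)$ be reliable. If $(Y,F)\in\HH$, then $N=(Y\cup T,F)\in\HH$, and $\Psi^+(Y,F)\subseteq\Psi^+(N)$ is disjoint from $F\subseteq\Psi^-(M)\subseteq\Psi^-(N)$. So $\Psi^+(\cdot,F)$ is a monotonic operator on the complete lattice of up-sets disjoint from $F$, and (C1) has a least solution $Y_0$. Symmetrically, (C2) has a greatest solution $Z_0$.

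Let $\St(M)=(T',F')$, so that $T'\subseteq Y_0$ and $Z_0\subseteq F'$. Then $T'$ solves (C1), so $Y_0=T'$, and $\CC(M)\in\HH$ by Lemma~\ref{lem:key}. If $M$ is a fixpoint of either operator, then $T'=T$. In that case $F'$ solves (C2) by Lemma~\ref{lem:key}, and so $\CC(M)=\St(M)$. Every fixpoint of $\St$ is a fixpoint of $\Psi$, hence reliable, so the two sets of fixpoints coincide. The last assertion follows from Theorems~\ref{thm:conv} and~\ref{thm:min}.
\end{proof}

\paragraph{Abstract lattices.}
The simplification does not depend on working with sets. In~\cite[Appendix C]{CRS18}, $L_1$ and $L_2$ are complete lattices inside one poset, with the same $\bot$ and $\top$. The two interlattice properties assumed there say together:
\begin{equation}\label{eq:inter}
\text{if $X\subseteq L_1$, $Y\subseteq L_2$ and $x\le y$ for all $x\in X$, $y\in Y$, then }
\textstyle\bigvee_{L_1}X\le\bigwedge_{L_2}Y.
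\end{equation}
Order $L_1\times L_2$ by $(x,y)\preceq(x',y')$ iff $x\le x'$ and $y'\le y$, and write $\sqcup$ for its join. By~\eqref{eq:inter}, the set $\HH=\{(x,y)\mid x\le y\}$ is closed under joins of chains. Given any $\preceq$-monotonic $\Psi:\HH\to\HH$, define $\ext$ as before, and for $(a,b)\in\HH$ let
\[
\St(a,b)=(a',b')=\bigl(\lfp\ext_1(\cdot,b),\ \lfp\ext_2(a,\cdot)\bigr).
\]
The role of $B\setminus F'$ is taken by $c=\bigvee_{L_1}\{x\in L_1\mid x\le b'\}$, which satisfies $c\le b'$. If $N,K\in\HH$ satisfy $N\preceq(c,b)$ and $K\preceq(a,b')$, then $N\sqcup K\in\HH$ by~\eqref{eq:inter}, and so $\Psi(N)_1\le\Psi(K)_2$. By~\eqref{eq:inter} again, $\ext_1(c,b)\le\ext_2(a,b')=b'$. Thus $\ext_1(c,b)\le c$, and $a'\le c\le b'$.

This is Lemma~\ref{lem:key} for such spaces. The proofs of Theorems~\ref{thm:conv} and~\ref{thm:min} then carry over. One reads inclusion as $\le$ in the first component and as $\ge$ in the second, disjointness as $x\le y$, and ``model'' as a pair $N\in\HH$ with $\Psi(N)\le N$ componentwise.

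\section{The Iteration for an Example Program}\label{app:E}

Consider the program of Example~\ref{ex:main}. Every $\Psi(N)$ makes $\mathsf w(\false)$ true and $\mathsf w(\true)$ false, and leaves $\mathsf w(\und)$ undefined. It makes $\mathsf q(v)$ true exactly when $N$ makes $\mathsf w(v)$ false, and false exactly when $N$ makes $\mathsf w(v)$ true. It gives $\mathsf r$ the value that $N$ gives to the atom $\mathsf q(N(\mathsf r))$. Therefore
\begin{align*}
M_1&=\bigl(\{\mathsf w(\false)\},\ \{\mathsf w(\true)\}\bigr),\\
M_2&=\bigl(\{\mathsf w(\false),\mathsf q(\true)\},\ \{\mathsf w(\true),\mathsf q(\false),\mathsf r\}\bigr).
\end{align*}
The atom $\mathsf r$ enters the greatest fixpoint at the second step, because it is refuted from the interpretation $(\emptyset,\{\mathsf q(\false),\mathsf r\})$. The two remaining atoms, $\mathsf w(\und)$ and $\mathsf q(\und)$, stay undefined at the next step, so $\MP=M_2$. Thus $\mathsf w$ denotes negation, $\mathsf q$ denotes the identity, and $\mathsf r$ is false.

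\end{document}
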